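# Exact feasibility under Slater's condition: a two-phase randomized algorithm for nonconvex expectation-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies randomized solutions of nonconvex problems with $m$ expectation constraints. Existing methods reach an approximately feasible solution by assuming either a regularity condition on the constraints or a global optimization oracle. We show that Slater's condition is enough, and that the constraints, equalities included, can be satisfied exactly from finitely many samples. The first phase of our algorithm is a black-box reduction to unconstrained local descent. It finds a mixture of at most $m+1$ points that are, on average, $\epsilon$-stationary for one common multiplier. The second phase draws from a nearby mixture whose constraint violation is zero. Under mean-squared smoothness the first phase uses $\mathcal O(\epsilon^{-3})$ samples and each draw uses $\mathcal O(\epsilon^{-1})$ samples in expectation. Both orders are optimal. The reduction also covers Lipschitz functions, with $\tilde{\mathcal O}(\delta^{-1}\epsilon^{-3})$ samples for Goldstein stationarity, and discontinuous constraints. Under the same assumptions, finding a single nearly feasible point can take exponentially many evaluations.

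**Keywords:** Nonconvex optimization, expectation constraints, randomized solutions, Slater's condition, exact feasibility, sample complexity

**MSC codes:** 90C26, 90C15, 90C30, 90C60

## 1 Introduction

We are concerned with the problem

$$\min_{x\in X}\ \{f_0(x):=f(x)+h(x)\ \text{ s.t. }\ \mathbf c(x)\in\mathcal K\},\qquad f(x)=\mathbb E_\xi[F(x;\xi)],\quad \mathbf c(x)=\mathbb E_\xi[\mathbf C(x;\xi)].\tag{1.1}$$

The set $X\subseteq\mathbb R^n$ and the function $h$ are known. The functions $f$ and $\mathbf c$ are possibly nonconvex and are accessible only through samples of $\xi$. The cone $\mathcal K=\{0\}^{m_1}\times\mathbb R_+^{m-m_1}$ encodes $m\ge1$ equalities and inequalities.

In many applications the decision may itself be random. Examples are Neyman–Pearson tests, classifiers with fairness or churn constraints [1, 9, 16], and time sharing in signal design. We call a finitely supported probability measure $\mu$ on $X$ a *mixture*, and write $g(\mu)=\int g\,d\mu$ for any function $g$. The randomized form of (1.1) is

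$$\min_\mu\ \{f_0(\mu)\ \text{ s.t. }\ \mathbf c(\mu)\in\mathcal K\}.\tag{1.2}$$

Since (1.2) includes the global minimization of $f_0$, we look for first-order solutions.

Our starting point is the two-phase method TStoM of Cui, Wang and Xiao [11] for equality constraints. It finds a stochastic $\epsilon$-KKT point with $\mathcal O(\epsilon^{-5})$ samples under the nonsingularity condition

$$\nu\|\mathbf c(x)\|\le\mathbf d(\nabla\mathbf c(x)\mathbf c(x),-\mathcal N_X(x))\quad\text{for all }x\in X.\tag{1.3}$$

Without (1.3) the bound is $\mathcal O(\epsilon^{-6})$, and the output may be far from feasible. Li et al. [21] and Alacaoglu and Wright [2] obtain the order $\epsilon^{-5}$, up to logarithms, under conditions of the same type. Curtis et al. [12] weaken the smoothness requirements but keep such a condition. Shi and Wang [27] assume a strong MFCQ, and the proximal methods in [5, 22] assume strong feasibility or a uniform Slater condition for their subproblems. The best bound we know of is the $\mathcal O(\epsilon^{-3})$ of Cui et al. [10], which needs Lipschitz Hessians and a strong LICQ. Zuo et al. [28] compare conditions of this kind. They are hard to verify, and (1.3) already fails at the origin for the constraint $\mathbb E[(\xi^{\mathsf T}x)^2]=1$.

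A second line of work uses duality and avoids these conditions. Agarwal et al. [1] and Cotter et al. [9] compute approximately feasible mixtures, and [9] reduces their support to $m+1$ points. Chamon et al. [8] bound the error of an empirical dual problem. For nonconvex problems these algorithms assume an oracle that minimizes the Lagrangian *globally*, up to a tolerance. We ask what local descent can guarantee when neither a regularity condition nor such an oracle is available.

Several earlier ideas enter our answer. Reweighting a pool of points is generalized linear programming [23], and [6] alternates reweighting with local descent. Mixtures are extracted from cutting-plane runs in [7, 24]. First-order conditions over measures are studied in [19]. Our local steps use the SPIDER estimator [15] and the online-to-nonconvex conversion [13].

Exact simulation from samples is the subject of Bernoulli factories [18]. These have been used to enforce incentive constraints exactly [14] and to sample vertices of a known polytope with prescribed marginals [25, 26]. Our second phase is a procedure of this kind in which the vertices too are known only through samples. Its doubling step is related to the reverse-time martingales of [20].

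### 1.1 Contributions

We propose a two-phase algorithm, TMix, whose only constraint qualification is Slater's condition for (1.2).

- **A reduction to unconstrained descent.** Any local step with a sufficient-decrease property yields an approximate KKT mixture. The number of steps exceeds the unconstrained bound by a factor of order $m^2$ times a logarithm (Theorem 4.1). The reduction uses neither convexity nor continuity.
- **Exact feasibility.** With probability one, the final mixture satisfies $\mathbf c(\mu)\in\mathcal K$. For equality constraints this cannot be obtained by tightening.
- **Optimal complexity.** Under mean-squared smoothness, TMix uses $\mathcal O(\epsilon^{-3})$ samples once and $\mathcal O(\epsilon^{-1})$ samples per draw (Theorem 4.2). Theorem 5.1 gives matching lower bounds. Theorems 4.3 and 4.4 treat nonsmooth and discontinuous problems.

These guarantees concern (1.2): the constraints hold on average over the draw, and an individual draw may violate them. Proposition 5.1 shows that randomization is unavoidable under our assumptions. When a method for (1.1) does apply, our second phase can be added to it (Corollary 4.1).

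### 1.2 Notation and preliminaries

We use the Euclidean norm for vectors and the Frobenius norm for matrices. The distance between sets is $\mathbf d(\cdot,\cdot)$, the normal cone to $X$ is $\mathcal N_X$, and $[k]=\{1,\dots,k\}$. Let $\mathcal K^*=\mathbb R^{m_1}\times\mathbb R_+^{m-m_1}$ and let $\Pi$ be the projection onto $\mathcal K^*$. Then

$$\mathbf d_{\mathcal K}(v):=\mathbf d(v,\mathcal K)=\|\Pi(-v)\|=\max_{u\in\mathcal K^*,\,\|u\|\le1}(-u^{\mathsf T}v),\qquad \Pi(v)-v\in\mathcal K,\qquad\|\Pi(v)\|\le\|v\|.\tag{1.4}$$

The Lagrangian is $\mathcal L(x,\lambda)=f_0(x)-\lambda^{\mathsf T}\mathbf c(x)$. All maps and selections are taken to be measurable. The next two assumptions are in force throughout sections 2–4.

**Assumption 1.1.** *For all $x\in X$ and all $\xi$, we have $f_0(x)\ge C^*$, $\|\mathbf C(x;\xi)\|\le M$ and $\mathbb E_\xi[|F(x;\xi)-f(x)|^2]\le\sigma_0^2$.*

**Assumption 1.2** (Slater). *A set $\mathcal A\subseteq X$ of $q$ points, called anchors, and a number $\nu>0$ are given such that $\max_{a\in\mathcal A}u^{\mathsf T}\mathbf c(a)\ge\nu\|u\|$ for all $u\in\mathcal K^*$.*

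For inequalities, one strictly feasible point suffices. For equalities, the convex hull of $\mathbf c(\mathcal A)$ must contain the origin in its interior, and no anchor has to be feasible. The values $\mathbf c(a)$ need not be known. Note that $\nu\le M$. We fix $\Delta>0$ with $f_0(a)\le C^*+\Delta$ on $\mathcal A$, and set

$$\rho=\max\{1,2\Delta/\nu\},\qquad\Lambda=\{\lambda\in\mathcal K^*:\|\lambda\|\le\rho\}.$$

A *criticality measure* is any function $\chi(x,\lambda)\ge0$ that is bounded by a constant $B$ on $\mathcal A\times\Lambda$. For smooth problems we take the measure used in [11],

$$\chi(x,\lambda)=\mathbf d(\nabla f(x)+\partial h(x)-\nabla\mathbf c(x)\lambda,\,-\mathcal N_X(x)).\tag{1.5}$$

The weights of a mixture are assessed by

$$\Gamma(\mu,\lambda)=f_0(\mu)-\min\{\mathcal L(x,\lambda):x\in\operatorname{supp}\mu\cup\mathcal A\}.$$

**DEFINITION 1.1.** *A random mixture $\mu$, with a random multiplier $\lambda\in\mathcal K^*$, is an exactly feasible $\epsilon$-KKT mixture if*

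$$\mathbf c(\mu)\in\mathcal K\ \text{ almost surely},\qquad\mathbb E[\chi(\mu,\lambda)]\le\epsilon,\qquad\mathbb E[\Gamma(\mu,\lambda)]\le\epsilon.$$

All points of $\mu$ share one multiplier. With $\epsilon=0$ and (1.5), Lagrangian duality shows that these conditions are necessary for optimality in (1.2).

For feasible $\mu$ we have $\Gamma\ge\lambda^{\mathsf T}\mathbf c(\mu)\ge0$, so $\Gamma$ controls complementarity. Also, no feasible reweighting of $\operatorname{supp}\mu\cup\mathcal A$ lowers the objective by more than $\Gamma$. If the Lagrangian happens to satisfy $\mathcal L(x,\lambda)-\inf_X\mathcal L(\cdot,\lambda)\le c_0\chi(x,\lambda)$, then weak duality puts $f_0(\mu)$ within $\Gamma+c_0\chi(\mu,\lambda)$ of the global optimum.

The last assumption is needed only for the smooth case.

**Assumption 1.3.** *The set $X$ is closed and convex, $h:\mathbb R^n\to\mathbb R$ is convex, and $f,\mathbf c$ are differentiable with $\|\nabla\mathbf c\|\le G$ on $X$. An unbiased estimate $\mathbf H(x;\xi)$ of $H(x)=(\nabla f(x),\nabla\mathbf c(x))$ is available, and for $x,x'\in X$,*

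$$\mathbb E_\xi[\|\mathbf H(x;\xi)-H(x)\|^2]\le\sigma^2,\qquad\mathbb E_\xi[\|\mathbf H(x;\xi)-\mathbf H(x';\xi)\|^2]\le L^2\|x-x'\|^2.$$

Assumptions 1.1 and 1.3 follow from the standing assumptions of [11], except for the bound $\sigma_0$. For bounded $X$ that bound also follows, after subtracting $F(a;\xi)$ from $F(x;\xi)$ for a fixed $a$.

As in [11], we count samples of $\xi$, and one sample may be evaluated at several points. We put $\bar m=m+1+q$. The notation $\mathcal O(\cdot)$ hides the constants above, but not $m$ or $q$. No bound depends on $n$.

### 1.3 Outline

Section 2 describes the algorithm, and section 3 proves the lemmas on which its analysis rests. Section 4 derives the complexity bounds. Section 5 contains lower bounds and examples, and section 6 concludes.

## 2 A two-phase randomized algorithm for (1.2)

Phase I finds a nearly stationary and nearly feasible mixture. Phase II removes the remaining violation. Let $\varphi(x)=(f_0(x),\mathbf c(x))$. For $y=(y_0,y_c)\in\mathbb R\times\mathbb R^m$ define

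$$\ell(y,\lambda)=y_0-\lambda^{\mathsf T}y_c,\qquad\Psi(y)=\max_{\lambda\in\Lambda}\ell(y,\lambda)=y_0+\rho\,\mathbf d_{\mathcal K}(y_c),\qquad\|y\|_\rho=|y_0|+\rho\|y_c\|.$$

Both $\Psi$ and $\ell(\cdot,\lambda)$, for $\lambda\in\Lambda$, are $1$-Lipschitz in $\|\cdot\|_\rho$.

**Local steps.** A *record* is a pair $(x,y)$ in which $y$ estimates $\varphi(x)$. Fix a positive integer $S$ and put $r=1/S$. A *local step* takes a record and a multiplier $\lambda\in\Lambda$. It returns a record $(x^+,y^+)$ and a witness $\hat x\in\{x,x^+\}$. The *error* of the call is the least $e\ge0$ such that

$$\|(y^+-y)-(\varphi(x^+)-\varphi(x))\|_\rho\le re,\tag{2.1a}$$
$$\ell(y,\lambda)-\ell(y^+,\lambda)\ge r(\chi(\hat x,\lambda)-e),\tag{2.1b}$$
$$\rho\|\mathbf c(\hat x)-\mathbf c(x)\|\le e.\tag{2.1c}$$

The algorithm never observes $e$. Condition (2.1b) is a sufficient-decrease property for $\mathcal L(\cdot,\lambda)$. Without constraints, such a step gives $\epsilon$-criticality after $\mathcal O(S/\epsilon)$ calls.

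**Phase I.** We keep one record for each anchor, and at most $m+1$ *current* records $(x_i,y_i)$ with weights $w_i$. There are $J$ epochs of $S$ iterations each. An epoch begins with a *refresh*, which replaces every $y$ by the mean of $(F(x;\xi)+h(x),\mathbf C(x;\xi))$ over $N$ new samples.

An iteration sets $\Lambda_1=\Lambda$ and performs $T$ rounds. Round $t$ takes the center of gravity $\lambda_t$ of $\Lambda_t$ and calls the local step on each current record with $\lambda_t$. Let $\mathcal P_t$ consist of the outputs of these calls, the current records and the anchor records. We set

$$(z_t,v_t)\in\arg\min_{(x,y)\in\mathcal P_t}\ell(y,\lambda_t),\qquad\theta_t=\ell(v_t,\lambda_t),\qquad\Lambda_{t+1}=\{\lambda\in\Lambda_t:\ell(v_t,\lambda)\ge\theta_t\}.\tag{2.2}$$

In iteration $k$, let $\theta^k$ be the largest $\theta_t$ and let $\lambda^k$ be the multiplier of that round. The *candidate* $\hat\mu^k$ places the current weights $w_i$ on the witnesses of that round. The next weights solve the convex problem

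$$\min\Big\{\Psi\Big(\sum_{t=1}^Tw'_tv_t\Big):\ w'\ge0,\ \sum_{t=1}^Tw'_t=1\Big\}.\tag{2.3}$$

Fixing the last $m$ components of $\sum_tw'_tv_t$ at an optimum leaves a linear program with $m+1$ equations. Hence we can take a solution with at most $m+1$ positive weights. The corresponding records $(z_t,v_t)$ are *retained* and become the current records.

The candidate uses the old weights, and this is what replaces the global oracle. Either some tested multiplier shows that the old mixture is nearly stationary, or the points found at all tested multipliers combine into a better mixture.

In section 4.1 some retained records are also merged, without increasing the value in (2.3). A merged record counts as the output of a call for which only (2.1a) is required.

**Phase II.** The input is a mixture $\hat\mu$. An *observation* is a value $\mathbf C(x;\xi)$ with new independent $x\sim\hat\mu$ and $\xi$. We first construct an estimate $Y$ of the violation that is usually zero.

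At level $0$, take one observation $Z_0$ and accept it with probability $\mathbf d_{\mathcal K}(Z_0)/M$. At level $l=1,\dots,l_0$, let $Z'$ be the mean of $2^{l-1}$ new observations, put $Z_l=(Z_{l-1}+Z')/2$, and accept with probability

$$\frac{2\,\mathbf d_{\mathcal K}(Z_l)}{\mathbf d_{\mathcal K}(Z_{l-1})+\mathbf d_{\mathcal K}(Z')}.\tag{2.4}$$

This ratio is at most one by convexity. At the first rejection, stop and set $Y=0$. If all levels accept, set $Y=M\,\Pi(-Z_{l_0})/\mathbf d_{\mathcal K}(Z_{l_0})$.

The sampler keeps a vector $u^t\in\mathcal K^*$, the violation that later steps must compensate, starting from $u^1=0$. Step $t$ produces a point $z^t$ and a vector $\zeta^t$ as follows.

- If $u^t=0$, draw $z^t\sim\hat\mu$ and let $\zeta^t=-Y$ for a new copy of $Y$.
- If $u^t\ne0$, let $z^t$ be an anchor $a$ maximizing the mean of $\langle u^t,\mathbf C(a;\xi)\rangle$ over $N_0$ new samples. Let $\zeta^t=\mathbf C(z^t;\xi)$ for one further sample.

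Put $\tau_t=\tau(1-\|u^t\|^2/\kappa^2)$. Using an independent coin, return $z^t$ with probability $\tau_t/(1+\tau_t)$. Otherwise continue with

$$u^{t+1}=\Pi\big((1+\tau_t)u^t-\tau_t\zeta^t\big).\tag{2.5}$$

For equality constraints, (2.5) has the form of the moving average of constraint values in [11], with a negative weight.

For a tolerance $\eta\in(0,M]$, the parameters are

$$\begin{gathered}J=\Big\lceil\frac{\Delta+\rho M}{\eta}\Big\rceil,\quad\gamma=\frac{r\eta}{2\rho M},\quad T=\Big\lceil3m\ln\frac1\gamma\Big\rceil,\quad N=\Big\lceil\frac{\bar m(\sigma_0+\rho M)^2}{\eta^2}\Big\rceil,\\ \kappa=\frac\nu4,\quad\tau=\frac{\kappa^2}{64M^2},\quad l_0=\Big\lceil2\log_2\frac M\eta\Big\rceil,\quad N_0=\Big\lceil\frac{16qM^2}{\nu^2}\Big\rceil.\end{gathered}\tag{2.6}$$

An iteration makes at most $P=(m+1)T$ calls. Centers of gravity and solutions of (2.3) require no samples, and we do not count their arithmetic cost.

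---

**Algorithm 2.1** Two-phase Mixture algorithm (TMix)

**Input:** anchors $\mathcal A$, a local step with parameter $S$, and a tolerance $\eta$.

**Phase I** (run once)

1. Start with one current record, of weight one, at any anchor.
2. **for** $k=1,\dots,JS$ **do**
   - If $S$ divides $k-1$, refresh all records.
   - Perform (2.2) for $t\in[T]$ and store $(\hat\mu^k,\lambda^k)$.
   - Update the current records and weights through (2.3).
3. Set $(\hat\mu,\lambda)=(\hat\mu^R,\lambda^R)$, with $R$ uniform on $[JS]$.

**Phase II** (run for each draw)

4. Starting from $u^1=0$, iterate (2.5) until a point is returned.

**Output:** $\lambda$ and the sampler in line 4. Its law, given Phase I, is denoted by $\mu$.

---

## 3 Auxiliary lemmas

Let $e_k$ be the largest error of a call in iteration $k$. Let $\bar e_j$ be the largest value of $\|y-\varphi(x)\|_\rho$ just after the refresh in epoch $j$. Put

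$$E_j=\bar e_j+r\sum_{k\text{ in epoch }j}e_k.$$

**LEMMA 3.1.** *Every record occurring in epoch $j$ after the refresh satisfies $\|y-\varphi(x)\|_\rho\le E_j$. If $\mathbb E[e_k]\le\eta$ for all $k$, then $\mathbb E[E_j]\le2\eta$.*

*Proof.* Each record descends from a refreshed record through at most one call per iteration, so (2.1a) gives the first claim. At most $\bar m$ records are refreshed, each with mean squared error at most $(\sigma_0+\rho M)^2/N$. Bounding the largest square by the sum of the squares gives $\mathbb E[\bar e_j]\le\eta$. Since $rS=1$, the second claim follows. □

Let $\mu^k$ be the mixture of the current points in iteration $k$, and let $\bar y^k=\sum_iw_iy_i$, taken after any refresh. Let $\Psi^k_+$ be the value of $\Psi$ at the weighted mean of the records retained in that iteration.

**LEMMA 3.2.** *For $k$ in epoch $j$, we have $\Psi^k_+\le\theta^k+2\gamma(\rho M+E_j)$.*

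*Proof.* By the minimax theorem, the value of (2.3) equals $\max_{\lambda\in\Lambda}\min_t\ell(v_t,\lambda)$. Let $\lambda^*$ attain this maximum. If some $\ell(v_t,\cdot)$ is constant, the value is at most $\theta_t\le\theta^k$, and we are done.

Otherwise every cut in (2.2) is a half-space whose boundary contains the center of gravity. By Grünbaum's theorem [17], such a cut keeps at most the fraction $1-\exp(-1)$ of the volume. The choice of $T$ then gives $\operatorname{vol}\Lambda_{T+1}<\gamma^m\operatorname{vol}\Lambda$. Thus the subset $(1-\gamma)\lambda^*+\gamma\Lambda$ of $\Lambda$ contains a point $\lambda'\notin\Lambda_{T+1}$, and $\ell(v_t,\lambda')<\theta_t$ for some $t$. Since $\|\lambda'-\lambda^*\|\le2\gamma\rho$,

$$\Psi^k_+\le\ell(v_t,\lambda^*)\le\theta^k+2\gamma\rho\|(v_t)_c\|.$$

Finally, $\rho\|(v_t)_c\|\le\rho M+E_j$ by Lemma 3.1. □

Define $g_k=\Psi(\bar y^k)-\theta^k$. The current records belong to every pool $\mathcal P_t$, so

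$$\theta^k\le\ell(\bar y^k,\lambda^k)\le\Psi(\bar y^k).\tag{3.1}$$

In particular $g_k\ge0$. This one quantity controls all three residuals.

**LEMMA 3.3.** *For $k$ in epoch $j$,*

$$\chi(\hat\mu^k,\lambda^k)\le g_k/r+e_k,\qquad\rho\,\mathbf d_{\mathcal K}(\mathbf c(\hat\mu^k))\le2g_k+2E_j+e_k,\qquad\Gamma(\hat\mu^k,\lambda^k)\le g_k+3E_j+2e_k.$$

*Proof.* Consider the round that defines $\lambda^k$. The outputs of its calls lie in its pool. Hence (2.1b) gives

$$\theta^k\le\sum_iw_i\ell(y_i^+,\lambda^k)\le\Psi(\bar y^k)-r\big(\chi(\hat\mu^k,\lambda^k)-e_k\big),$$

which is the first bound.

For the second bound, suppose first that $\|\lambda^k\|\le\rho/2$. By (1.4) and (3.1), $\theta^k\le\bar y^k_0+\frac\rho2\mathbf d_{\mathcal K}(\bar y^k_c)$. Therefore $\rho\,\mathbf d_{\mathcal K}(\bar y_c^k)\le2g_k$, and $\rho\,\mathbf d_{\mathcal K}(\mathbf c(\mu^k))\le2g_k+E_j$.

Suppose next that $\|\lambda^k\|>\rho/2$. Assumption 1.2 gives an anchor with $\mathcal L(a,\lambda^k)\le C^*+\Delta-\nu\rho/2\le C^*$, so $\theta^k\le C^*+E_j$. On the other hand,

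$$\Psi(\bar y^k)\ge C^*+\rho\,\mathbf d_{\mathcal K}(\mathbf c(\mu^k))-E_j.$$

Thus $\rho\,\mathbf d_{\mathcal K}(\mathbf c(\mu^k))\le g_k+2E_j$. In both cases, passing from $\mu^k$ to $\hat\mu^k$ adds at most $e_k$, by (2.1c).

For the third bound, every witness and every anchor has a record in the pool. The minimum in the definition of $\Gamma$ is therefore at least $\theta^k-E_j$. By (2.1b), $\chi\ge0$ and Lemma 3.1,

$$\mathcal L(\hat\mu^k,\lambda^k)\le\ell(\bar y^k,\lambda^k)+e_k+E_j.$$

By (2.1c) and Lemma 3.1, $\langle\lambda^k,\mathbf c(\hat\mu^k)\rangle\le\langle\lambda^k,\bar y^k_c\rangle+e_k+E_j$. Adding the two inequalities gives $f_0(\hat\mu^k)\le\Psi(\bar y^k)+2e_k+2E_j$, and the bound follows. □

The next two lemmas concern Phase II. In them $\hat\mu$ is an arbitrary fixed mixture and $\hat d=\mathbf d_{\mathcal K}(\mathbf c(\hat\mu))$.

**LEMMA 3.4.** *The estimate $Y$ satisfies*

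$$\|Y\|\le M,\qquad\mathbf c(\hat\mu)+\mathbb E[Y]\in\mathcal K,\qquad\mathbb P(Y\ne0)\le(\hat d+\eta)/M.$$

*It uses at most $2M^2/\eta^2$ samples, and at most $4M/\eta+2M\hat d/\eta^2$ in expectation.*

*Proof.* Let $\bar Z_l$ be the mean of $2^l$ independent observations. We claim that for every bounded function $\psi$,

$$\mathbb E\big[\psi(Z_l)\,\mathbf 1\{\text{levels }0,\dots,l\text{ accept}\}\big]=\frac1M\mathbb E\big[\psi(\bar Z_l)\,\mathbf d_{\mathcal K}(\bar Z_l)\big].\tag{3.2}$$

This holds for $l=0$. Assume it for $l-1$. Let $Z,Z'$ be independent copies of $\bar Z_{l-1}$, with midpoint $Z''$. With the convention $0/0=0$, the left side of (3.2) equals

$$\frac1M\mathbb E\Big[\psi(Z'')\,\mathbf d_{\mathcal K}(Z'')\,\frac{2\,\mathbf d_{\mathcal K}(Z)}{\mathbf d_{\mathcal K}(Z)+\mathbf d_{\mathcal K}(Z')}\Big].$$

Exchanging $Z$ and $Z'$ and averaging replaces the fraction by one wherever its denominator is positive. Elsewhere $\mathbf d_{\mathcal K}(Z'')=0$. This proves (3.2).

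It follows that $\mathbb E[Y]=\mathbb E[\Pi(-\bar Z_{l_0})]$. By (1.4), $\|Y\|\le M$ and

$$\mathbf c(\hat\mu)+\mathbb E[Y]=\mathbb E[\bar Z_{l_0}+\Pi(-\bar Z_{l_0})]\in\mathcal K.$$

Taking $\psi=1$ in (3.2) shows that levels $0,\dots,l$ all accept with probability at most $\hat d/M+2^{-l/2}$. The expected number of samples is therefore at most

$$1+\sum_{l=0}^{l_0-1}2^l\Big(\frac{\hat d}M+2^{-l/2}\Big)\le\frac{2^{l_0}\hat d}M+\frac{2^{l_0/2}}{\sqrt2-1}.$$

The remaining claims follow from $M^2/\eta^2\le2^{l_0}\le2M^2/\eta^2$. □

**LEMMA 3.5.** *In Phase II, $\|u^t\|<\kappa$ at every step. The number $\mathcal T$ of steps satisfies $\mathbb P(\mathcal T>t)\le(1-\tau/2)^t$. The law $\mu$ of the returned point satisfies $\mathbf c(\mu)\in\mathcal K$, and*

$$\mu=(1-\pi)\hat\mu+\pi\mu_{\mathcal A},\qquad0\le\pi\le\frac{2(\hat d+\eta)}{\tau M},$$

*for some mixture $\mu_{\mathcal A}$ of anchors.*

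*Proof.* Let $\mathbb E_t$ denote expectation given the past, on the event $\mathcal T\ge t$. We first check that

$$\|\zeta^t\|\le M,\qquad\mathbb E_t[\mathbf c(z^t)-\zeta^t]\in\mathcal K,\qquad\mathbb E_t\langle u^t,\zeta^t\rangle\ge2\kappa\|u^t\|.\tag{3.3}$$

For $u^t=0$ this follows from Lemma 3.4. For $u^t\ne0$ only the last relation needs proof. The largest error among the $q$ sample means has expectation at most $\|u^t\|M\sqrt{q/N_0}\le\nu\|u^t\|/4$. The selected anchor loses at most twice this error against the best anchor, so Assumption 1.2 gives the claim.

*Termination.* Suppose $\varrho:=\|u^t\|/\kappa<1$, and put $s_t=1-\varrho^2$. Let $\tilde u$ be the argument of $\Pi$ in (2.5). Expanding the square gives $1-\|\tilde u\|^2/\kappa^2=s_t(1+A)$, where

$$A=\frac\tau{\kappa^2}\Big(2\langle u^t,\zeta^t-u^t\rangle-\tau s_t\|\zeta^t-u^t\|^2\Big).$$

Since $\|\zeta^t-u^t\|\le2M$, we have $|A|\le\tau(4M\varrho/\kappa+1/16)$. Using the value of $\tau$ and (3.3), we obtain

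$$2A^2\le\tau\varrho+\tau/16,\qquad\mathbb E_t[A]\ge2\tau\varrho-\tau/16.$$

As $\tau\le2^{-10}$, the first inequality gives $|A|\le1/2$. Hence $s_{t+1}\ge s_t(1+A)>0$, and $\|u^t\|<\kappa$ for all $t$ by induction.

The probability of continuing is $1/(1+\tau s_t)$. We also have $(1+A)^{-1}\le1-A+2A^2$, $1-\tau\varrho\le(1+\tau\varrho)^{-1}$ and $\varrho+s_t\ge1$. Therefore

$$\mathbb E_t\Big[\frac{s_t}{s_{t+1}}\mathbf 1\{\mathcal T>t\}\Big]\le\frac{1-\tau\varrho+\tau/8}{1+\tau s_t}\le\frac1{1+\tau}+\frac\tau8\le1-\frac\tau2.$$

Since $s_1=1$ and $s_{t+1}\le1$, iterating this inequality gives the tail bound. In particular $\mathbb E[\mathcal T]\le2/\tau$.

*Feasibility.* Let $p_t=\tau_t/(1+\tau_t)$, so that $(1-p_t)\tilde u=u^t-p_t\zeta^t$. Then

$$\mathbb E_t\big[\mathbf c(z^t)\mathbf 1\{\mathcal T=t\}+u^{t+1}\mathbf 1\{\mathcal T>t\}\big]-u^t=p_t\,\mathbb E_t[\mathbf c(z^t)-\zeta^t]+(1-p_t)\,\mathbb E_t[\Pi(\tilde u)-\tilde u].$$

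The right side lies in $\mathcal K$ by (3.3) and (1.4). Taking expectations and summing over the first $t$ steps gives

$$\mathbb E[\mathbf c(z^{\mathcal T})\mathbf 1\{\mathcal T\le t\}]+\mathbb E[u^{t+1}\mathbf 1\{\mathcal T>t\}]\in\mathcal K.$$

The second term tends to zero and $\mathcal K$ is closed. Hence $\mathbf c(\mu)\in\mathcal K$.

*The law.* Put $\pi=\mathbb P(u^{\mathcal T}\ne0)$. Given $u^{\mathcal T}=0$, the returned point has law $\hat\mu$. Otherwise it is an anchor, and some earlier copy of $Y$ was nonzero. A union bound gives $\pi\le\mathbb E[\mathcal T]\,\mathbb P(Y\ne0)$, and Lemma 3.4 finishes the proof. □

## 4 Sample complexity analysis

We first analyze TMix for an arbitrary local step.

**LEMMA 4.1.** *If $\mathbb E[e_k]\le\eta$ for all $k$, then Phase I returns a mixture $\hat\mu$ of at most $m+1$ points and a multiplier $\lambda\in\Lambda$ with*

$$\mathbb E[\chi(\hat\mu,\lambda)]\le9\eta,\qquad\mathbb E[\mathbf d_{\mathcal K}(\mathbf c(\hat\mu))]\le21\eta,\qquad\mathbb E[\Gamma(\hat\mu,\lambda)]\le16\eta.$$

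*Proof.* Lemma 3.2 gives $g_k\le\Psi(\bar y^k)-\Psi^k_+ +2\gamma(\rho M+E_j)$. Within an epoch $\Psi_+^k=\Psi(\bar y^{k+1})$, so the sum over the epoch telescopes. We apply Lemma 3.1 at both ends and use $2\gamma S=\eta/(\rho M)\le1$. This yields

$$\sum_{k\text{ in epoch }j}g_k\le\Psi(\varphi(\mu^{(j-1)S+1}))-\Psi(\varphi(\mu^{jS+1}))+3E_j+\eta.$$

We have $\Psi(\varphi(\mu^1))\le C^*+\Delta+\rho M$, and $\Psi(\varphi(\cdot))\ge C^*$ on all mixtures. Summing over $j$ gives

$$\frac{\mathbb E[g_R]}r=\frac1J\sum_{k=1}^{JS}\mathbb E[g_k]\le\frac{\Delta+\rho M}J+7\eta\le8\eta.$$

Now apply Lemma 3.3, using $r\le1\le\rho$. □

**THEOREM 4.1.** *Let Assumptions 1.1 and 1.2 hold, let $\chi$ be any criticality measure, and set*

$$\eta=\min\Big\{M,\ \frac{\epsilon}{16+44(B+\Delta)/(\tau M)}\Big\}.\tag{4.1}$$

*If the local step satisfies $\mathbb E[e_k]\le\eta$ for all $k$, then TMix returns an exactly feasible $\epsilon$-KKT mixture with $\|\lambda\|\le\rho$. The mixture is supported on the anchors and at most $m+1$ other points.*

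*Phase I makes $\mathcal O(m^2S\epsilon^{-1}\log(S/\epsilon))$ calls and uses $\mathcal O(\bar m\epsilon^{-3})$ further samples. Each draw uses $\mathcal O(q+\epsilon^{-1})$ samples in expectation, the expectation being over both phases.*

*Proof.* Lemma 3.5 holds for every outcome of Phase I, so $\mathbf c(\mu)\in\mathcal K$ almost surely. Together with Lemma 4.1 it gives $\mathbb E[\pi]\le44\eta/(\tau M)$. The form of $\mu$ implies

$$\chi(\mu,\lambda)\le\chi(\hat\mu,\lambda)+\pi B,\qquad\Gamma(\mu,\lambda)\le\Gamma(\hat\mu,\lambda)+\pi\Delta.$$

By Lemma 4.1 and (4.1), both expectations are at most $\epsilon$.

Phase I makes at most $JSP$ calls, and its refreshes use $JN$ samples. Given Phase I, the expected cost of a draw is at most

$$\frac2\tau\Big(N_0+1+\frac{4M}\eta+\frac{2M\hat d}{\eta^2}\Big)$$

by Lemmas 3.4 and 3.5. It remains to use $\mathbb E[\hat d]\le21\eta$. □

In Theorems 4.2–4.4, $\eta$ is given by (4.1).

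### 4.1 Towards an exactly feasible ϵ-KKT mixture for smooth problems

Let Assumption 1.3 hold and let $\chi$ be (1.5). Each record now also carries an estimate $W$ of $H(x)$. For $z\in X$ with $\|z-x\|\le r$, put

$$y(z)=y+W^{\mathsf T}(z-x)+(h(z)-h(x),0).$$

Let $g$ be the product of $W$ with the column vector $(1,-\lambda)$. The local step is

$$x^+\in\arg\min\{\langle g,z\rangle+h(z):z\in X,\ \|z-x\|\le r\},\qquad y^+=y(x^+),\qquad\hat x=x^+.\tag{4.2}$$

After (2.3), we group the retained records that stem from the same current record, including that record itself if it is retained. Each group is merged into the single record $(z,y(z))$, where $z$ is the weighted mean of its points. The merged record carries the total weight of the group. The first component of $y(\cdot)$ is convex and the others are affine, so merging does not increase $\Psi$.

The merged record then receives the SPIDER update [15]

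$$W^+=W+\frac1b\sum_{i=1}^b\big(\mathbf H(z;\xi_i)-\mathbf H(x;\xi_i)\big),\tag{4.3}$$

with $b$ new samples shared by all groups. At a refresh, every $W$ is reset to a mean of $\mathbf H(x;\xi)$ over $N_1$ new samples. We take

$$S=\Big\lceil\frac{4\rho(L+G)}\eta\Big\rceil,\qquad N_1=\Big\lceil\frac{64\bar m\rho^2\sigma^2}{\eta^2}\Big\rceil,\qquad b=\Big\lceil\frac{64(m+1)\rho^2L^2r}{\eta^2}\Big\rceil.$$

**THEOREM 4.2.** *Under Assumptions 1.1–1.3, TMix with (4.2) returns an exactly feasible $\epsilon$-KKT mixture. Phase I uses $\mathcal O(\bar m\epsilon^{-3})$ samples, each evaluated at no more than $2\bar m$ points. Each draw uses $\mathcal O(q+\epsilon^{-1})$ samples in expectation.*

*If mean-squared smoothness is weakened to $L$-Lipschitz continuity of $H$, the same holds with $\mathcal O(\bar m\epsilon^{-4})$ samples in Phase I.*

*Proof.* Put $d=x^+-x$. The optimality conditions of (4.2) give $s\in\partial h(x^+)$, $v\in\mathcal N_X(x^+)$ and $\beta\ge0$ with $g+s+v+\beta d=0$, where $\beta=0$ unless $\|d\|=r$. By convexity of $h$,

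$$\ell(y,\lambda)-\ell(y^+,\lambda)\ge-\langle g+s,d\rangle=\langle v,d\rangle+\beta\|d\|^2\ge r\|\beta d\|.$$

Since $\|(1,-\lambda)\|\le2\rho$,

$$\chi(x^+,\lambda)\le\|\beta d\|+2\rho\big(\|W-H(x)\|+Lr\big).$$

For every $z\in X$ with $\|z-x\|\le r$, Taylor's formula and $\|\cdot\|_\rho\le2\rho\|\cdot\|$ give

$$\|(y(z)-y)-(\varphi(z)-\varphi(x))\|_\rho\le2\rho r\big(\|W-H(x)\|+Lr\big).$$

This also covers merged records. Finally, $\rho\|\mathbf c(x^+)-\mathbf c(x)\|\le\rho Gr$. By the choice of $S$,

$$e_k\le2\rho\max_i\|W_i-H(x_i)\|+\eta/2,\tag{4.4}$$

where $i$ runs over the current records.

Write $W_i-H(x_i)=U_i+V_i$. Here $U_i$ is the error of the record's ancestor at the last refresh, and $V_i$ collects the errors made since then in (4.3). There are at most $\bar m$ ancestors, so

$$\mathbb E[\max_i\|U_i\|]\le\sigma\sqrt{\bar m/N_1}\le\eta/(8\rho).$$

Because of merging, each current record has at most one successor. A retained anchor record enters with $V_i=0$. The samples in (4.3) are drawn after the successors are chosen, so the new errors have conditional mean zero. Consequently one iteration increases $\mathbb E[\sum_i\|V_i\|^2]$ by at most $(m+1)L^2r^2/b$. An epoch has $1/r$ iterations, and therefore

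$$\mathbb E[\max_i\|V_i\|]\le\sqrt{(m+1)L^2r/b}\le\eta/(8\rho).$$

Now (4.4) gives $\mathbb E[e_k]\le\eta$, and Theorem 4.1 applies. Phase I uses $J(N+N_1+Sb)=\mathcal O(\bar m\epsilon^{-3})$ samples.

For the last claim, omit (4.3) and reset every $W$ from $N_1$ new samples in each iteration. Then (4.4) still holds and $V_i=0$. The cost is $J(N+SN_1)$. □

Phase II can also be added to a method that returns a point, such as those in [10, 11].

**COROLLARY 4.1.** *Let $\mathcal K=\{0\}$ and $\epsilon\le M$. Let $x$ be a stochastic $\epsilon$-KKT point in the sense of [11], that is, $\mathbb E[\chi(x,\lambda)]\le\epsilon$ and $\mathbb E[\|\mathbf c(x)\|]\le\epsilon$. With $\mathcal O(q+\epsilon^{-1})$ further samples in expectation, Phase II returns a stochastic $\mathcal O(\epsilon)$-KKT point $x'$ with $\mathbb E[\mathbf c(x')]=0$.*

*Proof.* Apply Lemmas 3.4 and 3.5 to the point mass at $x$, with $\eta=\epsilon$. The point is replaced by an anchor with probability $\mathcal O(\epsilon)$. In that event use the multiplier zero, so that the two residuals are at most $B$ and $M$. □

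With a fixed sample budget, the violation is still smaller than every power of the budget.

**Proposition 4.1.** *Let Assumptions 1.1–1.3 hold, with $m$ and $q$ fixed. Using at most $I$ samples in total, one can draw from a mixture $\mu'$ with $\mathbb E[\chi(\mu',\lambda)]=\mathcal O(I^{-1/3})$ and, almost surely, $\mathbf d_{\mathcal K}(\mathbf c(\mu'))\le2M\exp(-\Omega(I^{1/3}))$.*

*Proof.* Stop Phase II after $\lceil1/\epsilon\rceil$ steps, and return an anchor if it has not finished. By Theorem 4.2 and Lemma 3.4, the total cost is at most $\mathcal O(\epsilon^{-3})$ in every run. By Lemma 3.5, the output is changed with probability at most $\exp(-\tau/(2\epsilon))$. Take $\epsilon$ of order $I^{-1/3}$. □

### 4.2 Towards exactly feasible mixtures for nonsmooth problems

For $\delta\in(0,1]$, let $\partial_\delta\mathcal L(x,\lambda)$ be the Goldstein subdifferential. It is the convex hull of the Clarke subdifferentials of $\mathcal L(\cdot,\lambda)$ over the closed ball of radius $\delta$ about $x$.

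**THEOREM 4.3.** *Let Assumptions 1.1 and 1.2 hold with $X=\mathbb R^n$ and $h=0$. Suppose that $(F,\mathbf C)(\cdot;\xi)$ is $G(\xi)$-Lipschitz with $\mathbb E[G(\xi)^2]\le G^2$, and that its derivative can be evaluated where it exists. For $\chi(x,\lambda)=\mathbf d(0,\partial_\delta\mathcal L(x,\lambda))$, an exactly feasible $\epsilon$-KKT mixture is obtained with*

$$\mathcal O\big(m^4\delta^{-1}\epsilon^{-3}\log^2(1/(\delta\epsilon))+q\epsilon^{-3}\big)$$

*samples in Phase I.*

*Proof.* The local step is one block of the method in [13], with the values tracked along the way. Put $\bar G=2\rho G$, which is a valid choice of $B$, and

$$S=\Big\lceil\frac2\delta\Big\rceil,\quad Q=\Big\lceil\frac{36P\bar G^2}{\eta^2}\Big\rceil,\quad D=\frac rQ,\quad\alpha=\frac D{\bar G\sqrt{PQ}},\quad\varsigma=r\min\Big\{1,\frac\eta{4\bar G}\Big\}.$$

Start from $z_0=x$ and $d_1=0$. For $l\in[Q]$, draw a sample $\xi_l$, a uniform $s_l\in[0,1]$, and a uniform point $\omega_l$ of the unit ball. Let $H_l=(\nabla F,\nabla\mathbf C)(z_{l-1}+s_ld_l+\varsigma\omega_l;\xi_l)$, and let $g^l$ be its product with $(1,-\lambda)$. Put $z_l=z_{l-1}+d_l$, and let $d_{l+1}$ be the projection of $d_l-\alpha g^l$ onto the ball of radius $D$. Return

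$$x^+=z_Q,\qquad y^+=y+\sum_lH_l^{\mathsf T}d_l,\qquad\hat x=x.$$

Let $\varphi_\varsigma(z)=\mathbb E[\varphi(z+\varsigma\omega_1)]$. Then $\|\varphi_\varsigma(z)-\varphi(z)\|_\rho\le r\eta/4$. By Rademacher's theorem, $H_l$ exists almost surely. Fubini's theorem and dominated convergence give, conditionally on the past,

$$\mathbb E_l[H_l^{\mathsf T}d_l]=\varphi_\varsigma(z_l)-\varphi_\varsigma(z_{l-1}),\qquad\mathbb E_l[g^l]\in\partial_\delta\mathcal L(x,\lambda).$$

The inclusion uses $r+\varsigma\le\delta$. Define

$$A_1=\frac1r\big\|(y^+-y)-(\varphi_\varsigma(x^+)-\varphi_\varsigma(x))\big\|_\rho,\qquad A_2=\frac1Q\Big\|\sum_l(g^l-\mathbb E_l[g^l])\Big\|,$$

$$A_3=\frac1r\Big(\frac{D^2}{2\alpha}+\frac\alpha2\sum_l\|g^l\|^2\Big).$$

Expanding $\|d_{l+1}-d\|^2\le\|d_l-\alpha g^l-d\|^2$ and summing gives $\sum_l\langle g^l,d_l-d\rangle\le rA_3$ whenever $\|d\|\le D$. Hence

$$\ell(y,\lambda)-\ell(y^+,\lambda)=-\sum_l\langle g^l,d_l\rangle\ge D\Big\|\sum_lg^l\Big\|-rA_3\ge r\big(\chi(x,\lambda)-A_2-A_3\big).$$

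The error of the call is thus at most $\eta/2+A_1+A_2+A_3$.

Orthogonality of martingale differences gives $\mathbb E[A_1^2]\le\bar G^2/Q$ and $\mathbb E[A_2^2]\le\bar G^2/Q$. So the maximum of each over $P$ calls has expectation at most $\bar G\sqrt{P/Q}$. The maximum of $A_3$ has expectation at most

$$\frac1r\Big(\frac{D^2}{2\alpha}+\frac{\alpha PQ\bar G^2}2\Big)=\bar G\sqrt{P/Q}.$$

Therefore $\mathbb E[e_k]\le\eta$. Theorem 4.1 applies, and Phase I uses at most $J(SPQ+N)$ samples. □

For fixed $m$ and $q$, this is the unconstrained order of [13] up to logarithms. The next result needs no continuity, so it covers chance constraints and error rates without smoothing. Let $\mathcal S:X\times\Lambda\to X$ be any map, such as a training heuristic applied to a surrogate loss. Define

$$\chi(x,\lambda)=\max\{0,\ \mathcal L(x,\lambda)-\mathcal L(\mathcal S(x,\lambda),\lambda)\}.$$

Thus $\chi$ is the improvement that $\mathcal S$ can still make.

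**THEOREM 4.4.** *Under Assumptions 1.1 and 1.2, an exactly feasible $\epsilon$-KKT mixture for this measure is obtained with $\mathcal O(m^2\epsilon^{-1}\log(1/\epsilon))$ calls of $\mathcal S$ and $\mathcal O((m^4\log^2(1/\epsilon)+q)\epsilon^{-3})$ samples in Phase I.*

*Proof.* Take $B=\Delta+2\rho M$ and $S=1$. The local step computes $x'=\mathcal S(x,\lambda)$. It estimates $\varphi(x')-\varphi(x)$ by a mean $v$ over $Q=\lceil4P(\sigma_0+\rho M)^2/\eta^2\rceil$ new samples. It returns $(x',y+v)$ if $\ell(v,\lambda)<0$, and $(x,y)$ otherwise. The witness is $x$.

The error is at most $\|v-\varphi(x')+\varphi(x)\|_\rho$, whose second moment is at most $\eta^2/P$. Hence $\mathbb E[e_k]\le\eta$, and Theorem 4.1 applies with at most $J(PQ+N)$ samples. □

## 5 Lower bounds and examples

### 5.1 Optimality of the two orders

We use the following family of problems, indexed by $|\vartheta|\le1/4$:

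$$X=[-1,1],\quad f_0(x)=x^2/2,\quad\mathcal K=\{0\},\quad\mathbf C(x;\xi)=x-2\xi,\quad\xi\in\{-1,1\},\quad\mathbb E[\xi]=\vartheta.\tag{5.1}$$

It satisfies Assumptions 1.1–1.3 with $\mathcal A=\{-1,1\}$ and $\nu=1/2$. In this section $\chi$ is (1.5). Part (i) below is a direct consequence of [3].

**THEOREM 5.1.** *(i) Suppose an algorithm uses at most $I$ samples and returns $(x,\lambda)$ with $\mathbb E[\chi(x,\lambda)]\le\epsilon$ on all problems satisfying Assumptions 1.1–1.3. Then $I=\Omega(\epsilon^{-3})$. Without mean-squared smoothness, $I=\Omega(\epsilon^{-4})$.*

*(ii) Suppose that on every problem (5.1) an algorithm stops almost surely and returns $\lambda$ and a sampler for an exactly feasible $\epsilon$-KKT mixture. However many samples the algorithm has used, for $\vartheta=0$ a draw needs at least $1/(2\epsilon)$ new samples in expectation.*

*Proof.* (i) Arjevani et al. [3, Theorem 3] consider randomized algorithms that see exact values of $f$ and unbiased gradients of variance at most $\sigma^2$. Each sample may be queried at any fixed number of points, and $f(0)-\inf f\le\Delta$. For small $\epsilon$ and large $n$, they prove that reaching $\mathbb E[\|\nabla f(x)\|]\le\epsilon$ takes $\Omega(\Delta L\sigma\epsilon^{-3})$ samples under mean-squared smoothness, and $\Omega(\Delta L\sigma^2\epsilon^{-4})$ under smoothness of $f$ alone.

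Add the inequality constraint $\mathbf C\equiv1$, with the anchor $0$. Our assumptions hold with $B=\sqrt{2L\Delta}$, and $\chi(x,\lambda)=\|\nabla f(x)\|$.

(ii) Every finite string of samples has positive probability under every $\vartheta$. The laws of the algorithm's output are therefore mutually absolutely continuous. So almost every sampler returned under $\vartheta=0$ terminates and is exactly feasible for $\vartheta=0$ and for all $\vartheta=1/j$, $j\ge4$.

Fix such a sampler and its multiplier $\lambda$. Let $\mu_\vartheta$ be its law under $\vartheta$, which has mean $2\vartheta$. Let $\bar n$ be its expected number of samples under $\vartheta=0$. We may assume $\bar n<\infty$. Wald's identity and the data processing inequality give

$$\int\big(\sqrt{d\mu_0}-\sqrt{d\mu_\vartheta}\big)^2\le\mathrm{KL}(\mu_0\|\mu_\vartheta)\le-\frac{\bar n}2\ln(1-\vartheta^2)\le\bar n\vartheta^2.$$

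Let $\bar x$ minimize $\mathcal L(\cdot,\lambda)$ over $X$. By the Cauchy–Schwarz inequality,

$$4\vartheta^2=\Big(\int(x-\bar x)(d\mu_\vartheta-d\mu_0)\Big)^2\le2\bar n\vartheta^2\int(x-\bar x)^2(d\mu_0+d\mu_\vartheta).$$

As $\vartheta=1/j\to0$, the law $\mu_\vartheta$ tends to $\mu_0$ in total variation. Hence $1\le\bar n\int(x-\bar x)^2d\mu_0$.

Strong convexity gives $|x-\bar x|\le\chi(x,\lambda)$, and also $|x-\bar x|\le2$. Thus $\bar n\ge1/(2\chi(\mu_0,\lambda))$. Taking expectations and using Jensen's inequality completes the proof. □

In particular, exact feasibility requires a sampler. It cannot be guaranteed by an explicit list of points and weights.

### 5.2 What cannot be removed

**Proposition 5.1.** *(i) There are feasible noiseless problems in dimension $d+1$, satisfying Assumptions 1.1–1.3 with absolute constants and $m=2$, with the following property. For every algorithm making $I$ evaluations, on one of these problems it returns a point with $\|\mathbf c(x)\|<1$ with probability at most $(I+1)\exp(-d/8)$.*

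*(ii) Exact feasibility cannot be guaranteed if Assumption 1.2 is replaced by (1.3).*

*(iii) No algorithm with a bounded number of samples achieves $\mathbb E[\mathbf c(x)]=0$ on all problems (5.1).*

*Proof.* (i) Let $X=[0,2\pi]\times\{z\in\mathbb R^d:\|z\|\le1\}$, $f_0=0$ and $\mathcal K=\{0\}$. For a unit vector $u$ put

$$\mathbf c(t,z)=\big(1-\max\{0,2u^{\mathsf T}z-1\}^2\big)(\cos t,\sin t).$$

Points with $z=u$ are feasible. The anchors $(j\pi/2,0)$, $j=0,\dots,3$, give $\nu=1/\sqrt2$. Where $u^{\mathsf T}z\le1/2$, the values and derivatives of $\mathbf c$ agree with those of $(\cos t,\sin t)$.

Run the algorithm on the latter function. Its queries and its output are $I+1$ points that do not depend on $u$. For $u$ uniform on the sphere, each of them has $u^{\mathsf T}z>1/2$ with probability at most $\exp(-d/8)$ [4, Lemma 2.2]. If none does, the run on $\mathbf c$ is identical and ends with $\|\mathbf c(x)\|=1$.

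(ii) Let $X=[0,1]$, $\mathcal K=\{0\}$ and $\mathbf C(x;\xi)=x-\xi$, where $\xi=\pm1$ has mean $\vartheta\in\{0,1/2\}$. Condition (1.3) holds with $\nu=1$. For $\vartheta=0$, exact feasibility forces $x=0$ almost surely. By absolute continuity, $x=0$ almost surely for $\vartheta=1/2$ as well. Then $\mathbb E[\mathbf c(x)]=-1/2$.

(iii) With a bounded number of samples, $\mathbb E_\vartheta[x]$ is a polynomial in $\vartheta$ whose absolute value is at most one on $[-1,1]$. If it equals $2\vartheta$ on $[-1/4,1/4]$, then it equals $2$ at $\vartheta=1$, a contradiction. □

### 5.3 Examples

Slater's condition does not ensure that (1.1) has a KKT point. The problem of minimizing $x$ over $[-1,1]$ subject to $x^3\ge0$ has none, although $x=1$ is strictly feasible. Take $\mathcal A=\{1\}$ and $\lambda=4/3$. The mixture with weight $8/9$ at $-1/2$ and weight $1/9$ at $1$ then satisfies Definition 1.1 with $\epsilon=0$. Its objective value is $-1/3$, while the best feasible point has value $0$.

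Anchors can be written down for all three test problems of [11]. (Assumption 1.1 holds for them when the domains and the data are bounded.)

- In the Neyman–Pearson problem, the origin is strictly feasible.
- In the chance constrained problem, the origin is strictly feasible.
- In the MIMO problem, take one anchor per user, serving that user alone. When the admissible power is large enough, the uniform mixture of these anchors exceeds every rate threshold.

For the constraint $\mathbb E[(\xi^{\mathsf T}x)^2]=1$, where (1.3) fails, two anchors suffice. They are the origin and any point at which the second moment exceeds one.

## 6 Conclusion

We have shown that, for randomized solutions, nonconvex expectation-constrained optimization reduces to unconstrained local descent under Slater's condition. The constraints can then be met exactly. Under mean-squared smoothness, the mixture is prepared with $\mathcal O(\epsilon^{-3})$ samples and each draw costs $\mathcal O(\epsilon^{-1})$ samples in expectation. Both orders are optimal. The best dependence on $m$ and $\nu$ remains open, and we have not tested the algorithm numerically.
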